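# Good News and Technology Adoption: Which Improvements in Beliefs Are Safe for Every Utility Function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the technology adoption model of Smith and Ulu (2017), a decision maker (DM) buys signals about an uncertain benefit until she adopts or rejects. A likelihood-ratio improvement in her prior can move a risk-averse DM from adopting to waiting, and the known remedy is to restrict her utility function. We ask instead which improvements are safe for every utility function. We assume a finite horizon, a positive cost per signal, and signals from a log-concave exponential family. Adoption then remains optimal, for every strictly increasing utility function and with or without discounting, if the log-likelihood ratio of the two priors is increasing and *loss convex*: as a function of the natural parameter, it has a supporting line at every negative benefit. With integer-valued signals, we require integer slopes. Over the class of continuous signals the condition is exact, because every other increasing log-likelihood ratio reverses adoption in some problem with normal signals and a concave utility function. It follows that, under our assumptions, every DM has an optimal threshold policy in the sum of her signals. This conclusion can fail for an exponential family that is not log-concave.

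**Keywords:** dynamic programming • technology adoption • risk aversion • total positivity

## 1. Introduction

Suppose the owner of a small clinic has decided to buy a new imaging system without further trials. Before she signs, a favorable report arrives. The report might say that an excellent outcome is more likely than she thought, or that a disastrous outcome is less likely. Could either report lead her to postpone the purchase and order another trial?

Smith and Ulu (2017, hereafter SU) show that good news can have this effect. In their example, a DM with logarithmic utility adopts with one prior and gathers information with a prior that is better in the likelihood-ratio (LR) order. The reason is that paying for information deepens the worst loss, so information becomes more attractive once that loss is ruled out. SU exclude such reversals by assuming decreasing absolute risk aversion and a lower bound on risk tolerance. These assumptions are restrictive, and the bound fails in their own running example.

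In this paper, we place the restriction on the news and leave the utility function free. We consider finite horizons, costly signals, and log-concave exponential families, which include normal, Bernoulli, and Poisson signals. The answer depends on the curvature of the log-likelihood ratio $\psi$ of the new prior to the old one, viewed as a function of the family's natural parameter.

- If $\psi$ is increasing and has a supporting line at every negative benefit, then no DM with a strictly increasing utility function moves away from adoption. For integer-valued signals, we require these lines to have integer slopes (Proposition 4.1).
- If $\psi$ is increasing but lacks a supporting line at some negative benefit, then some risk-averse DM with normal signals does move away from adoption (Proposition 5.1).

Roughly speaking, the first report to the clinic is safe and the second is not. The DM's own signals change the log-likelihood ratio linearly, so they are always safe. Thus, for these signal processes, threshold policies are optimal with no assumption on risk attitude (Proposition 4.4).

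Section 2 describes the model, and Section 3 collects some properties of regrets and single-crossing functions. Section 4 proves that loss-convex improvements are safe. Section 5 proves the converse and shows that log-concavity cannot simply be dropped. The two longer proofs are in the appendix.

### 1.1. Literature Review

The model originates with McCardle (1985). Ulu and Smith (2009) establish LR-monotone policies for a risk-neutral DM with general priors. The closest work to ours is SU, whose monotonicity results allow all LR improvements and all signal processes with the monotone likelihood ratio (MLR) property. In exchange, they restrict the utility function, or they require free information or only two possible benefits. Our results apply to all strictly increasing utility functions and identify the improvements for which this is possible. Neither set of results contains the other.

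Threshold policies have a long history in sequential testing. Sobel (1953) and Brown et al. (1979) prove that Bayes tests are monotone for exponential families, and Ekström and Wang (2022) give a recent treatment. In these papers, sampling costs enter the objective additively. Here costs are paid inside the utility function, and Section 5.2 shows that an exponential family no longer guarantees monotonicity.

Our argument for linear $\psi$ uses the variation-diminishing property of totally positive kernels (Karlin 1968), a classical tool in sequential analysis (see, e.g., Brown and Greenshtein 1992). Comparing distributions by the curvature of their log-likelihood ratio is an idea that appears in Whitt (1985). To our knowledge, the characterization of safe improvements and the argument for nonlinear $\psi$ are new.

## 2. The Model

### 2.1. Decisions and Signals

The benefit $\theta$ of the technology lies in an interval $\Theta$ with $0$ in its interior. We call a negative benefit a *loss*. The DM has prior $\pi$, initial wealth $w$, and discount factor $\delta\in(0,1]$. She may buy up to $T<\infty$ signals, one per period, at a cost of $c>0$ each. After $n$ signals, her wealth in present value terms is

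$$w_n=w-c(1+\delta+\cdots+\delta^{n-1}).$$

At date $n$, she may reject and receive $u(w_n)$, adopt and receive $u(w_n+\delta^n\theta)$, or, if $n<T$, wait for another signal. This is the model of SU (Sections 2 and 9.1) with $T+1$ periods to go.

We assume only that $u$ is strictly increasing. As in SU, the payoffs must be defined and integrable under every prior or posterior considered.

**Definition 2.1 (Log-Concave Exponential Families).** The signals form a *log-concave exponential family* if, given $\theta$, they are independent with likelihood

$$L(x\mid\theta)=h(x)\,e^{\eta(\theta)x-\kappa(\theta)},$$

where the natural parameter $\eta$ is continuous and strictly increasing and one of the following holds:

(i) (*continuous signals*) $x\in\mathbb R$ and $h$ is a log-concave function;

(ii) (*integer signals*) $x\in\mathbb Z$ and $h$ is a log-concave sequence whose support is an interval of integers.

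Examples include normal signals with known variance, gamma signals with known shape at least one, and binomial and Poisson signals. These processes satisfy the MLR property. The posterior after $n$ signals depends on the signals only through their sum $y$.

### 2.2. An Illustrative Example

In the running example of SU, $\theta\in(-0.5,0.5)$ and a signal is positive with probability $0.5+\theta$. This is an integer family with $\eta(\theta)=\log\frac{0.5+\theta}{0.5-\theta}$. The DM has wealth $1.06$ and constant relative risk aversion $6$. The bound in SU's Equation (6) would require wealth of at least $3.5$, so it does not apply.

Proposition 4.4 below shows that this DM follows a threshold policy in the number of positive signals, for any horizon short enough to keep her wealth positive. The same is true for any other prior and any other strictly increasing utility function.

## 3. Preliminaries

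We measure every outcome against a single benchmark, which is adoption at date $0$. To obtain strict inequalities, we add a bonus $\varepsilon\ge0$ and set $b(\theta)=u(w+\theta)+\varepsilon1_{\{\theta\ge0\}}$. The *regrets* from rejecting and adopting at date $n$ are

$$g_n(\theta)=b(\theta)-u(w_n),\qquad s_n(\theta)=b(\theta)-u(w_n+\delta^n\theta).$$

Let $D^\sigma(\theta)$ be the expected regret of a policy $\sigma$ given $\theta$. For a finite measure $\mu$, define

$$\Delta(\mu)=\inf_\sigma\int D^\sigma\,d\mu .$$

When $\varepsilon=0$, adoption is optimal with prior $\pi$ if and only if $\Delta(\pi)\ge0$. The bonus adds $\varepsilon\mu(\theta\ge0)$ to $\Delta(\mu)$ and does not affect optimal decisions.

We write $v^+=\max\{v,0\}$, $v^-=\max\{-v,0\}$, and $\nabla F(y)=F(y+1)-F(y)$.

**Definition 3.1 (Single-Crossing and Rising Functions).**

(i) A function is *single crossing* if the set on which it is nonnegative is an upper set.

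(ii) A function $F$ on $\mathbb Z$ is *rising* if $F(y)>0$ implies $\nabla F(y)\ge0$. Equivalently, $F-\lambda$ is single crossing for every $\lambda>0$.

A minimum of single-crossing functions is single crossing, since an intersection of upper sets is an upper set.

**Proposition 3.1 (Properties of Regrets).**

(i) *Each $g_n$ and $s_n$ is single crossing and is nonnegative for $\theta\ge0$.*

(ii) $s_0^-\le s_1^-\le\cdots\le s_T^-\le g_T^-\le\cdots\le g_0^-$. *In particular, every policy that starts at date $n$ has regret at least $-g_n^-$.*

**Proof.** The regret $g_n(\theta)$ is increasing in both $\theta$ and $n$, and $g_0(0)\ge0$. For $s_n$, note that

$$w_n+\delta^n\theta=w+\theta-(1+\delta+\cdots+\delta^{n-1})\big(c+(1-\delta)\theta\big).$$

If $c+(1-\delta)\theta\ge0$, then $s_n(\theta)\ge0$ for all $n$. Otherwise, $s_0(\theta)=0$ and $s_n(\theta)$ is strictly decreasing in $n$. Finally, $s_T\ge g_T$ on losses and $s_T\ge0$ elsewhere. □

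For the rest of this section, suppose the signals are integer valued. Let $\mu$ be a nonzero finite measure on a compact interval $K\subseteq\Theta$ that contains $0$ and on which the payoffs are defined. The regrets, $\eta$, and $\kappa$ are bounded on $K$. Define

$$\langle v\rangle_n(y)=\int v(\theta)e^{\eta(\theta)y-n\kappa(\theta)}\mu(d\theta),\qquad HF(y)=\sum_xh(x)F(y+x).$$

Then $H\langle v\rangle_{n+1}=\langle v\rangle_n$. Let $f_n(y)$ be the minimum of $\langle D^\sigma\rangle_n(y)$ over policies that start at date $n$, where a policy is a function of the future signals. We define $f_n(y)$ for all integers $y$, whether or not they can be reached. The dynamic programming recursion is

$$f_n=\min\{\langle g_n\rangle_n,\ \langle s_n\rangle_n,\ Hf_{n+1}\},\tag{1}$$

with the last term omitted when $n=T$. We have $\Delta(\mu)=f_0(0)$.

For any $t\in K$, we may replace $(h,\eta,\kappa)$ by $(L(\cdot\mid t),\,\eta-\eta(t),\,\kappa-\kappa(t))$ without changing the model. We call this *centering at $t$*. After centering, $\eta(t)=0$ and $\sum_xh(x)=1$.

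The next facts are classical (Karlin 1968). We include short proofs to cover weak inequalities and signals with bounded support.

**Proposition 3.2 (Preserving Single Crossing).** *Let $v$ be bounded and single crossing on $K$, and suppose the sums defining $HF$ converge absolutely.*

(i) *$\langle v\rangle_n$ is single crossing. After centering at $t$, $\langle v1_{\{\theta>t\}}\rangle_n$ is rising.*

(ii) *If $F$ is single crossing, so is $HF$. After centering, if $F$ is rising, so is $HF$.*

**Proof.** (i) Both claims are immediate if $v<0$ throughout $K$. Otherwise, let $\theta^*=\inf\{\theta\in K:v(\theta)\ge0\}$. Then $(e^\eta-e^{\eta(\theta^*)})v\ge0$, so $\langle v\rangle_n(y+1)\ge e^{\eta(\theta^*)}\langle v\rangle_n(y)$. For the second claim, use $\max\{t,\theta^*\}$ in place of $\theta^*$. The multiplier is then at least one.

(ii) Write $HF=A-N$, where $A=H(F^+)$ and $N=H(F^-)$. For $y<y'$ and $z<z'$, log-concavity gives

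$$h(z-y')h(z'-y)\le h(z-y)h(z'-y').$$

Multiplying by $F^-(z)F^+(z')$ and summing yields $N(y')A(y)\le N(y)A(y')$. Suppose $HF(y')<0$. Then $N(y')>0$, and $N(y)>0$ because $\{F<0\}$ is a lower set. Hence $A(y)\le N(y)A(y')/N(y')<N(y)$, so $HF(y)<0$. For rising $F$, apply this result to $F-\lambda$, noting that $H$ preserves constants after centering. □

## 4. Adoption Policies with Arbitrary Utility Functions

### 4.1. Loss-Convex Improvements

Given an increasing function $\psi:\Theta\to\mathbb R$ with $e^\psi$ integrable under $\pi$, let $\pi^\psi$ be the prior proportional to $e^\psi\pi$. This prior LR-dominates $\pi$.

**Definition 4.1 (Loss Convexity).** An increasing function $\psi$ is *loss convex* if, for every loss $\theta'\in\Theta$, there is a slope $\lambda\ge0$ such that

$$\psi(\theta)\ge\psi(\theta')+\lambda\big(\eta(\theta)-\eta(\theta')\big)\quad\text{for all }\theta\in\Theta.$$

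It has *integer slopes* if each $\lambda$ can be chosen to be an integer.

Every increasing convex function of $\eta$ is loss convex. One example is the *hinge* $(\eta-\eta(t))^+$, which raises the odds of outcomes above $t$ and leaves the relative odds below $t$ unchanged. In contrast, $\min\{\eta-\eta(t),0\}$, which shifts weight away from the worst outcomes, is not loss convex when $t$ is an interior loss.

**Proposition 4.1 (Monotonicity of Adoption Policies).** *Suppose $u$ is strictly increasing and the signals form a log-concave exponential family. Let $\psi$ be loss convex, with integer slopes if the signals are integer valued. If adoption is optimal with prior $\pi$, then it is optimal with prior $\pi^\psi$.*

We first treat linear functions and hinges with integer signals. The general result then follows by composition and approximation.

### 4.2. Linear Improvements and Hinges

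**Proposition 4.2 (Linear Improvements).** *With integer signals and $\mu$ as in Section 3, the set of $y\in\mathbb Z$ at which adoption is optimal at date $n$ is an upper set.*

**Proof.** Take $\varepsilon=0$. By Propositions 3.1(i) and 3.2 and backward induction in (1), each $f_n$ is single crossing. Adoption is optimal at date $0$ exactly where $f_0\ge0$, which proves the claim for $n=0$. The problem that begins at date $n$ is an instance of the same model, with wealth $0$, utility function $x\mapsto u(w_n+\delta^nx)$, horizon $T-n$, and measure $e^{-n\kappa}\mu$. □

The choice of benchmark matters here. SU compare each date with adoption at that date, and their recursion adds a reward to a continuation value. Sums need not preserve single crossing, which is why they introduce s-increasing functions. With a fixed benchmark, recursion (1) involves only minima and the operator $H$.

For rejection, we use a result of SU (Proposition 5.1 and Section 9.1): with an increasing utility function and MLR signals, if rejection is optimal with one prior, it is optimal with every LR-dominated prior. We break ties first in favor of adoption and then in favor of rejection. At each date, there are then thresholds $r\le a$, possibly infinite, such that the DM rejects for $y<r$, waits for $r\le y<a$, and adopts for $y\ge a$.

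A hinge does not correspond to a shift in $y$, so it requires a different argument. This is the central step of the paper.

**Proposition 4.3 (Hinge Improvements).** *With integer signals and $\mu$ as in Section 3, let $t\in K$ and $\varphi=\exp\big((\eta-\eta(t))^+\big)$. If $\Delta(\mu)>0$, then $\Delta(\varphi\mu)\ge\Delta(\mu)$.*

**Proof.** See Appendix A.1. □

The hinge may lower the minimal regret at some states. We control these decreases by constructing a rising function that lies above $f_n$ and whose increments lie below the change caused by the hinge. The existence of such a function is preserved by $H$, by Proposition 3.2, and by the choice among the three actions, by the ordering in Proposition 3.1(ii).

### 4.3. Proof of Proposition 4.1

Suppose adoption is optimal with $\pi$. Then $\pi(\theta\ge0)>0$, so $\Delta(\pi)>0$ for any fixed $\varepsilon>0$. Let $\bar D=\max_n\max\{|g_n|,|s_n|\}$. For any two measures,

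$$|\Delta(\mu)-\Delta(\mu')|\le\int\bar D\,d|\mu-\mu'|.\tag{2}$$

Thus the restriction $\mu$ of $\pi$ to a sufficiently large compact interval $K$ has $\Delta(\mu)>0$. It suffices to show that $\Delta(e^\psi\mu)\ge0$. We can then enlarge $K$, using (2), and let $\varepsilon\downarrow0$.

*Step 1: Piecewise-linear $\psi$.* Suppose that, on $K$,

$$\psi=\text{constant}+\sum_{j=1}^m\lambda_j\big(\eta-\eta(t_j)\big)^+,\qquad t_j\in K,\quad\lambda_j\ge0.\tag{3}$$

With integer signals and integer $\lambda_j$, repeated application of Proposition 4.3 gives $\Delta(e^\psi\mu)>0$.

With continuous signals, take a small mesh $\xi>0$ and consider the integer family with likelihood proportional to $h(i\xi)e^{\xi\eta(\theta)i}$, $i\in\mathbb Z$. This family is log-concave and has natural parameter $\xi\eta$. Observing $i$ is equivalent to observing a real signal with density proportional to $L(\xi\lfloor x/\xi\rfloor\mid\theta)$.

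A log-concave density is continuous almost everywhere and has an exponentially decaying upper bound. Hence, for each $\theta$, these step densities converge to $L(\cdot\mid\theta)$ in $L^1$ as $\xi\downarrow0$. Since $T$ is finite, $D^\sigma(\theta)$ converges uniformly in $\sigma$. By bounded convergence, the corresponding values $\Delta_\xi$ converge to $\Delta$, uniformly over measures bounded by a fixed multiple of $\mu$.

Let $\psi_\xi$ be (3) with each $\lambda_j$ rounded down to a multiple of $\xi$. For small $\xi$, we have $\Delta_\xi(\mu)>0$, so the integer case gives $\Delta_\xi(e^{\psi_\xi}\mu)>0$. In the limit, $\Delta(e^\psi\mu)\ge0$.

*Step 2: General $\psi$.* Choose a dense sequence of losses, including $\min\Theta$ if it exists. Let $\psi_N$ be the maximum of the supporting lines at the first $N$ of these points. On $K$, $\psi_N$ has the form (3), with integer $\lambda_j$ in the integer case. The functions $\psi_N$ increase to a limit $\psi_\infty\le\psi$.

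On losses, both $\psi$ and $\psi_\infty$ are convex in $\eta$. They agree on the chosen sequence, so they agree at every loss. Step 1 and (2) give $\Delta(e^{\psi_\infty}\mu)\ge0$. The remaining mass $(e^\psi-e^{\psi_\infty})\mu$ lies on $\{\theta\ge0\}$, where all regrets are nonnegative. Therefore $\Delta(e^\psi\mu)\ge0$. □

### 4.4. Threshold Policies

**Proposition 4.4 (Responses to the DM's Own Signals).** *Suppose $u$ is strictly increasing and the signals form a log-concave exponential family. For any prior, with ties broken as in Section 4.2, the following hold.*

(i) *At each date, as the sum of the signals increases, the optimal action moves from rejecting to waiting to adopting. Some of these regions may be empty.*

(ii) *For each $n$, the probability of adopting by date $n$ is increasing in the true benefit $\theta$.*

**Proof.** (i) The posteriors at sums $y<y'$ are related by $\psi=(y'-y)\eta$, which is loss convex and has integer slopes in the integer case. Apply Proposition 4.1 to the problem beginning at that date, together with SU's result for rejection.

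(ii) By the MLR property, we can couple the signals under $\theta<\theta'$ so that each signal is at least as large under $\theta'$. Suppose the DM adopts at date $n$ under $\theta$. By (i), under $\theta'$ she does not reject before date $n$, and she adopts at date $n$ if she has not already done so. □

In particular, the proposition covers every binary signal whose success probability is continuous, strictly increasing in $\theta$, and strictly between $0$ and $1$. SU's counterexample uses binary signals. The reversal there requires outside news and cannot arise between two histories of the same length.

## 5. Nonmonotonic Adoption Policies

### 5.1. Necessity of Loss Convexity

**Proposition 5.1 (Reversals Without Loss Convexity).** *Fix $\eta$, and suppose $\psi$ is increasing but not loss convex. Then there is a problem in which adoption is uniquely optimal with a prior $\pi$ and is not optimal with $\pi^\psi$. The problem can be chosen with normal signals $N(\nu\eta(\theta),\nu)$ for some $\nu>0$, a strictly increasing concave utility function, $\delta=1$, $T\le2$, and a prior on at most four points.*

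**Proof.** See Appendix A.2. □

These normal signals form a log-concave exponential family with natural parameter $\eta$. Combining Propositions 4.1 and 5.1 therefore answers our question:

> *An increasing $\psi$ preserves adoption in all problems with continuous log-concave exponential signals and natural parameter $\eta$ if and only if it is loss convex.*

The characterization is the same whether we allow all strictly increasing utility functions or only the concave ones.

### 5.2. The Role of Log-Concavity

The following limiting problem is used both here and in Appendix A.2. Take $\theta_1<\theta_2<0<\theta_3$, $T=1$, $\delta=1$, $\varepsilon=0$, $u=\log$, and $w=c-\theta_1+e^{-1/c}$. Define

$$m_1=c,\qquad m_i=\big|\log(1+\theta_i/|\theta_1|)\big|^{-1}\quad(i=2,3).$$

As $c\downarrow0$, we have $s_1(\theta_1)\sim1/c$ and $g_n(\theta_1)=O(\log(1/c))$. For $i=2,3$, we have $s_1(\theta_i)\to0$ and $g_n(\theta_i)\to\log(1+\theta_i/|\theta_1|)$. Thus

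$$\big(m_is_1(\theta_i)\big)_i\to(1,0,0),\qquad\big(m_ig_n(\theta_i)\big)_i\to(0,-1,1)\quad(n=0,1).\tag{4}$$

Give $\theta_i$ prior mass proportional to $\omega_im_i$. Let $W(\omega)$ be the least $\omega$-weighted regret, computed with the limits in (4), among policies that buy at least one signal. The actual weighted regrets converge uniformly over policies. In the limit, rejecting at once has the same regret as buying a signal and then rejecting. Hence, for small $c$, adoption is uniquely optimal if $W(\omega)>0$ and is not optimal if $W(\omega)<0$.

Now let the signals take the values $0,1,2$, with $h=(1,\tfrac18,1)$ and $(e^{\eta(\theta_i)})_i=(\tfrac14,1,4)$. This is an exponential family, but it is not log-concave. Take

$$\omega_i(y)=\alpha_ie^{\kappa(\theta_i)+\eta(\theta_i)y},\qquad\alpha=(128,8,1).$$

The beliefs for $y=0$ and $y=1$ are the posteriors from a common prior after signals $0$ and $1$. We have

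$$W(\omega(y))=\sum_xh(x)f(y+x),\qquad f(y)=\min\{128\cdot4^{-y},\ 4^y-8\}.$$

The values $f(0),\ldots,f(3)$ are $-7,-4,8,2$, so $W(\omega(0))=\tfrac12$ and $W(\omega(1))=-1$. For small $c$, a DM with logarithmic utility therefore adopts after the worst signal and does not adopt after a better one.

## 6. Conclusions

With log-concave exponential signals and a finite horizon, the counterintuitive policies found by SU depend on the kind of good news that the DM receives. Her own signals never produce them, and neither do loss-convex improvements in her prior (with integer slopes for integer signals). An analyst working with normal, binomial, or Poisson signals can therefore restrict attention to threshold policies without checking any condition on risk tolerance.

Our converse chooses the precision of the signals to suit $\psi$. For one fixed signal process, the class of safe improvements may be larger. We also have not shown that integer slopes are necessary with integer signals.

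## Appendix A

### A.1. Proof of Proposition 4.3

We begin with a lemma that joins two rising functions at a threshold.

**Lemma A.1 (Joining Rising Functions).** *Let $e,J,P$ be real functions on $\mathbb Z$, and let $r\in\mathbb Z$. Suppose $P$ is rising and $\nabla P\le J$ for $y<r$. Define $B$ by $B=P$ for $y\le r$ and $\nabla B=J$ for $y\ge r$, and suppose $B\ge e$. Assume that either*

(a) *$J\ge0$ for $y\ge r$, or*

(b) *there is a rising $Q\ge e$ with $\nabla Q\le J$ for $y\ge r$.*

*Then there is a rising $F$ with $e\le F\le B$ and $\nabla F\le J$ everywhere.*

**Proof.** Note that $\nabla B\le J$ everywhere. In case (a), take $F=B$.

In case (b), let $C=Q$ for $y\ge r$ and $C=Q(r)^+$ for $y<r$. Because $Q$ is rising, $C$ is rising and $C\ge Q\ge e$. Take $F=\min\{B,C\}$, so that $e\le F\le B$.

The difference $B-F=(B-C)^+$ is nondecreasing. Indeed, for $y\ge r$ we have $\nabla(B-C)=J-\nabla Q\ge0$. For $y<r$, if $B(y)>C(y)$, then $B(y)>0$, so $\nabla B(y)\ge0\ge\nabla C(y)$. It follows that $\nabla F\le\nabla B\le J$.

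Finally, suppose $F(y)>0$. Then $C(y)>0$, so $\nabla C(y)\ge0$. Also $\nabla B(y)\ge0$: for $y<r$ because $P$ is rising, and for $y\ge r$ because $\nabla B=J\ge\nabla C$. Hence $F$ is rising. □

**Proof of Proposition 4.3.** If $\mu$ puts no mass on losses, the result is immediate, because the regrets are nonnegative and $\varphi\ge1$. So suppose that $\mu(\theta<0)>0$.

Center at $t$ and let $z=e^\eta$, so that $\varphi=\max\{1,z\}$. Let $\hat f_n$ be the counterpart of $f_n$ for the measure $\varphi\mu$, and let $J_n=\hat f_n-f_n$. Brackets always refer to $\mu$. For $v\in\{g_n,s_n\}$, define

$$v^U=\langle v1_{\{\theta>t\}}\rangle_n,\qquad v^L=\langle v^-1_{\{\theta\le t\}}\rangle_n .$$

The function $v^U$ is rising by Proposition 3.2(i). Let $M$ bound all regrets on $K$ in absolute value.

*Step 1: Bounds on $J_n$.* Fix $n$, and let $r\le a$ be the thresholds at date $n$ for the measure $\varphi\mu$.

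We first note that $r>-\infty$. Choose a loss $\theta^\circ$ with $\mu(\theta<\theta^\circ)>0$. When $\theta\le\theta^\circ$, rejecting at once beats adopting or waiting by a margin bounded away from zero. As $y\to-\infty$, the posterior probability of $\{\theta>\theta^\circ\}$ tends to zero. Since the payoffs are bounded, rejection is uniquely optimal for all sufficiently small $y$.

Let $D$ be the regret of the optimal policy for $\varphi\mu$ at $(n,y)$. Then $\hat f_n(y)=\langle\varphi D\rangle_n(y)$. The same policy is feasible for $\mu$ at both $y$ and $y+1$, so $f_n(y)\le\langle D\rangle_n(y)$ and $f_n(y+1)\le\langle zD\rangle_n(y)$. Therefore

$$J_n(y)\ge\langle(z-1)D1_{\{\theta>t\}}\rangle_n(y),\tag{A.1}$$

$$J_n(y)-\nabla f_n(y)\ge\langle(1-z)D1_{\{\theta\le t\}}\rangle_n(y).\tag{A.2}$$

If $D\ge-v^-$, the right side of (A.2) is at least $\nabla v^L(y)$. We have $D\ge-g_n^-$ always, by Proposition 3.1(ii). Moreover, $D=g_n$ for $y<r$ and $D=s_n$ for $y\ge a$. For $r\le y<a$, we have $\hat f_n=H\hat f_{n+1}$ and $f_n\le Hf_{n+1}$. These observations give

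$$J_n\ge\nabla(f_n+g_n^L)\quad\text{for all }y,\tag{A.3}$$

$$J_n\ge\nabla g_n^U\quad\text{for }y<r,\tag{A.4}$$

$$J_n\ge HJ_{n+1}\quad\text{for }r\le y<a,\tag{A.5}$$

$$J_n\ge\nabla s_n^U\ \text{ and }\ J_n\ge\nabla(f_n+s_n^L)\quad\text{for }y\ge a.\tag{A.6}$$

Using the optimal policy for $\mu$ in the same way gives the upper bound

$$J_n\le M\,\nabla\langle1_{\{\theta>t\}}\rangle_n .\tag{A.7}$$

*Step 2: The induction hypothesis.* Call date $n$ *late* if $g_n(t)\ge0$ and *early* otherwise. All early dates precede all late dates. At a late date, $D\ge-g_n^-=0$ for $\theta>t$, so (A.1) gives $J_n\ge0$. If date $0$ is late, we are done.

Let $e_n=f_n+s_n^L$. We claim that, at every early date, there is a rising $F_n$ with

$$e_n\le F_n\le M\langle1\rangle_n,\qquad\nabla F_n\le J_n.\tag{A.8}$$

Since $e_n\ge-M\langle1\rangle_n$, these bounds ensure that $HF_n$ converges absolutely. We prove the claim by backward induction over the early dates.

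If $v\in\{g_n,s_n\}$ has $v(t)<0$, then $v<0$ for all $\theta\le t$. Using $g_n^-\ge s_n^-$, we obtain

$$v^U=\langle v\rangle_n+v^L\ge f_n+v^L\ge e_n.\tag{A.9}$$

Fix an early date $n$. If $r=+\infty$, then $F_n=g_n^U$ satisfies (A.8), by (A.4) and (A.9). So assume that $r$ is finite.

*Step 3: The waiting and adoption regions.* We show that condition (a) or (b) of Lemma A.1 holds at $r$, with $e=e_n$ and $J=J_n$.

One of these conditions holds at $a$ whenever $a$ is finite. If $s_n(t)\ge0$, then $\nabla s_n^U\ge0$ and (A.6) gives (a). If $s_n(t)<0$, then (A.6) and (A.9) give (b) with $Q=s_n^U$. There are now three cases.

- If $n=T$, then $r=a$ and there is nothing more to show.
- If $n+1$ is late, then $s_n^-(t)\le g_{n+1}^-(t)=0$, so $J_n\ge0$ for $y\ge a$. Also $J_{n+1}\ge0$, so (A.5) gives $J_n\ge0$ for $r\le y<a$. Thus (a) holds at $r$.
- If $n+1$ is early, let $\Phi=HF_{n+1}$. This function is rising by Proposition 3.2(ii), and $\nabla\Phi\le HJ_{n+1}$. Since $s_{n+1}^-\ge s_n^-$,
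$$\Phi\ge Hf_{n+1}+\langle s_{n+1}^-1_{\{\theta\le t\}}\rangle_n\ge e_n.$$
If $a=+\infty$, then (A.5) shows that $Q=\Phi$ satisfies (b) at $r$. Otherwise, apply Lemma A.1 at $a$, with $P=\Phi$, $e=e_n$, and $J$ equal to $\nabla\Phi$ for $y<a$ and to $J_n$ for $y\ge a$. The hypothesis $B\ge e_n$ follows from $\Phi\ge e_n$ and the second inequality in (A.6). The lemma provides a rising function $Q\ge e_n$ with $\nabla Q\le J$. By (A.5), $J\le J_n$ for $y\ge r$, so (b) holds at $r$.

*Step 4: The rejection region.* Apply Lemma A.1 at $r$, with $P=g_n^U$, $e=e_n$, and $J=J_n$. Inequality (A.4) gives $\nabla P\le J_n$ for $y<r$. By (A.9) and (A.3), $B\ge f_n+g_n^L\ge e_n$. By (A.7) and $g_n^U\le M\langle1_{\{\theta>t\}}\rangle_n$, we have $B\le M\langle1\rangle_n$. The lemma therefore yields a function $F_n$ satisfying (A.8), which completes the induction.

Finally, $F_0(0)\ge f_0(0)=\Delta(\mu)>0$. Since $F_0$ is rising,

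$$\Delta(\varphi\mu)-\Delta(\mu)=J_0(0)\ge\nabla F_0(0)\ge0.\qquad\square$$

### A.2. Proof of Proposition 5.1

Take $\varepsilon=0$ and $\delta=1$. Let $\theta_2<0$ be a point at which $\psi$ has no supporting line with nonnegative slope. Since $\psi$ is increasing, $\theta_2$ is an interior point, and some chord to its left is steeper than some chord to its right. Thus there are $\theta_1<\theta_2<\theta_3$ with

$$\psi(\theta_2)=\ell(\theta_2)+d,\qquad d>0,$$

where $\ell$ is the affine function of $\eta$ that agrees with $\psi$ at $\theta_1$ and $\theta_3$. If $\theta_3=0$, we can decrease it slightly and preserve $d>0$, because $\psi$ is increasing and $\eta$ is continuous. So assume $\theta_3\ne0$.

Write $\eta_i=\eta(\theta_i)$. Subtracting a constant from $\eta$ only translates the normal signals, so we may assume $\eta_1<0<\eta_2<\eta_3$.

*Step 1: Small costs.* If $\theta_3>0$, we use the problem of Section 5.2, with limiting regrets (4).

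If $\theta_3<0$, choose any $\theta_4>0$ in $\Theta$. Take $T=2$, $w=0$, and

$$u(x)=x-c^{-2}(\theta_3-c-x)^+-c^{-4}(\theta_1-x)^+,\qquad m=\Big(c^3,\ \frac{c^2}{\theta_3-\theta_2},\ c,\ \frac1{\theta_4}\Big).$$

This utility function is strictly increasing and concave. For small $c$ and $n=1,2$,

$$s_n(\theta_1)=nc(1+c^{-2}+c^{-4}),\qquad s_n(\theta_2)=nc(1+c^{-2}),$$

$$s_n(\theta_3)=nc+(n-1)c^{-1},\qquad s_n(\theta_4)=nc.$$

Also, $g_n(\theta_i)=u(\theta_i)+nc$ for $n=0,1,2$. As $c\downarrow0$, the regrets multiplied by $m$ therefore converge as follows:

$$ms_1\to(1,0,0,0),\qquad ms_2\to(2,0,1,0),\qquad mg_n\to(0,-1,0,1).$$

Define $W(\omega)$ from these limits as in Section 5.2. In either case, it suffices to find $\nu$ and positive weights $\omega$ with $W(\omega)>0>W(e^\psi\omega)$. We then take $\pi(\theta_i)\propto\omega_im_i$ with $c$ small.

*Step 2: Precise signals.* Let $p_i$, $\mathbb P_i$, and $\mathbb E_i$ denote the density, probability, and expectation for a signal $X\sim N(\nu\eta_i,\nu)$. Put $\omega_i=\alpha_ie^{\nu\eta_i^2/2}$. Then

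$$\sqrt{2\pi\nu}\,W(\omega)=\int f^\nu(y)\,e^{-y^2/(2\nu)}\,dy,$$

where $f^\nu(y)$ is the least regret after a first signal $y$, computed with weights $\alpha_ie^{\eta_iy}$. We claim that, for fixed $\alpha_1,\alpha_2,\alpha_3>0$, this expression converges as $\nu\to\infty$ to

$$I(\alpha_1,\alpha_2,\alpha_3)=\int\min\big\{\alpha_1e^{\eta_1y},\ \alpha_3e^{\eta_3y}-\alpha_2e^{\eta_2y}\big\}\,dy.\tag{A.10}$$

The integrand is integrable because $\eta_1<0<\eta_2<\eta_3$. In the three-point case, it equals $f^\nu$, and the claim follows by dominated convergence.

In the four-point case, fix $q\in(\eta_2,\eta_3)$ and any $\beta>0$. Choose $\alpha_4$, depending on $\nu$, so that

$$\alpha_4\,p_4(x)/p_3(x)=\beta e^{(\eta_4-\eta_3)(x-\nu q)}.$$

We have $f^\nu(y)=\min\{\alpha_1e^{\eta_1y},V^\nu(y)\}$, where

$$V^\nu(y)=\inf_R\Big\{2\alpha_1e^{\eta_1y}\mathbb P_1(R^c)-\alpha_2e^{\eta_2y}\mathbb P_2(R)+\alpha_3e^{\eta_3y}\mathbb P_3(R^c)+\alpha_4e^{\eta_4y}\mathbb P_4(R)\Big\}.$$

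Here $R$ is the set of second signals that lead to rejection. The choice $R=\mathbb R$ also covers rejection at date $1$.

For an upper bound, take $R=\{x<\nu q-y\}$. The choice of $\alpha_4$ bounds the last term by $\beta e^{\eta_3y}\mathbb P_3(R)$. A Chernoff bound with parameter $q-\eta_1$ gives $e^{\eta_1y}\mathbb P_1(R^c)\le e^{qy-\nu(q-\eta_1)^2/2}$. Since $\mathbb P_2(R)\to1$ and $\mathbb P_3(R)\to0$, we obtain

$$\limsup_{\nu\to\infty}V^\nu(y)\le\alpha_3e^{\eta_3y}-\alpha_2e^{\eta_2y},\qquad V^\nu(y)\le2\alpha_1e^{qy}+(\alpha_3+\beta)e^{\eta_3y}.$$

For a lower bound, drop the first term and use $\mathbb P_2(R)\le1$:

$$V^\nu(y)\ge-\alpha_2e^{\eta_2y}+\mathbb E_3\min\big\{\alpha_3e^{\eta_3y},\ \beta e^{\eta_4y}e^{(\eta_4-\eta_3)(X-\nu q)}\big\}.$$

Under $\mathbb P_3$, $X-\nu q\to\infty$ in probability, so the right side converges to $\alpha_3e^{\eta_3y}-\alpha_2e^{\eta_2y}$. Thus $f^\nu$ converges pointwise to the integrand in (A.10).

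Because $\mathbb P_3(X\ge\nu q)\ge\frac12$, the lower bound is nonnegative for all $y\ge y_0$, for some $y_0$ independent of $\nu$. For $y\ge y_0$, we therefore have $0\le f^\nu(y)\le\alpha_1e^{\eta_1y}$. For $y<y_0$, we have

$$-\alpha_2e^{\eta_2y}\le f^\nu(y)\le2\alpha_1e^{qy}+(\alpha_3+\beta)e^{\eta_3y}.$$

These bounds are integrable, so dominated convergence proves the claim. The limit does not depend on $\beta$.

*Step 3: The reversal.* The function $I(1,\alpha_2,1)$ is continuous and strictly decreasing in $\alpha_2$. It is positive at $\alpha_2=0$ and tends to $-\infty$, so it has a unique root $\alpha^*>0$.

Multiplying each $\alpha_i$ by $e^{\ell(\theta_i)}$ translates $y$ in (A.10) and multiplies the integral by a positive constant. It therefore preserves the sign of $I$.

Take $(\alpha_1,\alpha_2,\alpha_3)=(1,\alpha^*e^{-d/2},1)$, so that $I>0$. In the four-point case, take $\beta=1$. Multiplication by $e^\psi$ changes the first three weights to $(1,\alpha^*e^{d/2},1)$ times $e^\ell$, for which $I<0$. In the four-point case, it also changes $\beta$ to $e^{\psi(\theta_4)}$, which does not affect the limit. Hence $W(\omega)>0>W(e^\psi\omega)$ for large $\nu$. Fixing such a $\nu$ and then taking $c$ small completes the proof. □
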